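\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\kR}{\mathfrak{R}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Regret Proof for Thompson Sampling\\ in Multi-Objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
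\maketitle

\begin{abstract}
When actions are judged on several objectives, a learner must estimate all of them well enough for a preference function to single out the right action. How many mistakes does Thompson sampling make along the way? Durand and Gagn\'e gave a regret bound for multivariate normal priors and three families of preference functions. In this paper, we give a short, self-contained proof of their bound. It rests on one inequality for Gaussian odds, obtained by completing a square, which applies to every action after any number of plays. No burn-in period, event on the empirical means, or waiting-time argument is needed. The proof also lowers the coefficient of the logarithm from a superexponential function of the dimension to $16$. We finally show by counterexamples that the original statement needs a truncated logarithm and, for $\epsilon$-constraint preferences, a margin condition that its original proof uses implicitly.
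\end{abstract}

\section{Introduction}
\label{sec:intro}

Many sequential decisions involve several criteria that cannot all be maximized together. In the multi-objective bandits setting of Durand and Gagn\'e~\cite{DG}, each action returns a noisy vector, and a preference function ranks the expected vectors. Thompson sampling (TS)~\cite{Thompson} draws one plausible vector per action and plays the action whose draw is preferred. The main theorem of~\cite{DG} bounds the regret of TS from multivariate normal (MVN) priors under linear, Chebyshev, and $\epsilon$-constraint preferences.

The difficulty is that an underestimated optimal action is rarely played, so its estimate is rarely corrected. The proof in~\cite{DG} studies a geometric waiting time through the best of many posterior samples. It splits the plays into three kinds, each with its own burn-in length, and combines Chernoff, Gaussian concentration, and Gaussian anti-concentration bounds.

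Here we replace these estimates by the inequality
\[
\frac{\P[X\ge r]}{\P[X<r]}\le 3\,e^{y^2}\,e^{-r^2/4}
\qquad\text{for } X\sim\cN(y,1),\quad y\in\mathbb{R},\quad r\ge0 .
\]
In our application, $y$ is the standardized estimation error and $r$ is the standardized tolerance. They appear in separate factors, and the inequality holds however poor the estimate is. We can therefore simply take expectations. The resulting lemma controls both the low draws of the optimal action and the high draws of the others.

We obtain the theorem of~\cite{DG} with its stated constants as a consequence of sharper bounds. The printed statement needs two corrections, given in Remark~\ref{rem:statement}, and Section~\ref{sec:counter} shows that it is false without them.

\section{Multi-Objective Bandits}
\label{sec:setting}

Let $\cA$ be a set of $N\ge2$ actions with expected outcomes $\bmu_a\in[0,1]^d$, and let $f:\mathbb{R}^d\to\mathbb{R}$ be a preference function. Fix an action $\star$ maximizing $f(\bmu_a)$, and let $\Delta_a=f(\bmu_\star)-f(\bmu_a)$. Action $a$ is suboptimal if $\Delta_a>0$. An agent that plays $a(t)$ on episode $t$ has expected regret
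\[
\kR(T)=\E\sum_{t=1}^T\Delta_{a(t)} .
\]
The $n$th play of $a$ reveals $\bmu_a+\bxi_{a,n}$, where the noise vectors are independent, and identically distributed for each action. We assume throughout the noise level of~\cite{DG}: every coordinate $\xi$ of a noise vector satisfies
\begin{equation}
\label{eq:noise}
\E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}\quad\text{for all }\lambda\in\mathbb{R},
\qquad\text{with }\sigma^2\le\frac1{4d}.
\end{equation}
The coordinates of one noise vector may be arbitrarily dependent.

\paragraph{Notation}
We write $\bx\prec\bx'$ if $x_i<x_i'$ for all $i$. A scalar added to a vector is added to each coordinate. The norm $\|\cdot\|$ is Euclidean, $\bm e_1,\dots,\bm e_d$ is the standard basis, and $\ln_+x=\max\{0,\ln x\}$. For $\cB\subseteq\cA$ and $\Delta>0$, let
\[
M(\cB)=\sum_{t=1}^T\P[a(t)\in\cB]
\qquad\text{and}\qquad
\cB_\Delta=\{a:\Delta_a\ge\Delta\}.
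\]

\paragraph{Related Works}
The analysis in~\cite{DG} adapts that of Agrawal and Goyal~\cite{AG} for one objective. From the latter we borrow the idea of charging a bad episode to a play of the optimal action, at a price equal to the posterior odds. Kveton et al.~\cite[Theorem~1]{Giro} and Lattimore and Szepesv\'ari~\cite[Theorem~36.2]{LS} streamlined this into a two-term decomposition for general sampling rules. Our counting argument is theirs, with a free threshold and with several actions counted together. We prove it in full.

That decomposition leaves the main task, which is to bound the expected odds. For Gaussian TS, Agrawal and Goyal~\cite{AG} and Hu et al.~\cite{Hu} prove a constant bound for all sample sizes and a second bound after a burn-in. Jin et al.~\cite{MOTS} bound the sum of the scalar expected odds independently of the horizon when the posterior variance is inflated. These works treat suboptimal actions by a separate concentration argument. Our contribution is to obtain all of these estimates, in any dimension, from the single inequality above, which we have not seen in this literature.

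Three smaller ingredients have precedents. Mazumdar et al.~\cite{Mazumdar} bound an expected inverse probability through the square of a sub-Gaussian error. Perrault et al.~\cite{Perrault} expand multivariate odds into products of scalar odds. Abeille and Lazaric~\cite{AL} use convexity to reduce optimism to a half-space, as we do in Example~\ref{ex:linear}.

\section{Preference Radius}
\label{sec:radius}

The preference radius of~\cite{DG} measures how far estimates can move before the preferred action changes. We use the following one-sided variant, which also records the directions in which the optimal action must be well sampled.

\begin{definition}
\label{def:radius}
A set $\cB$ of suboptimal actions has preference radius $\rho>0$ at cost $K$ if there are a level $h$ and orthonormal vectors $\bv_1,\dots,\bv_k$ such that
\begin{enumerate}
\item[(i)] $f(\bx)>h$ whenever $\ip{\bv_j}{\bmu_\star-\bx}<\rho$ for all $j$;
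\item[(ii)] $f(\bx)\le h$ whenever $\bx\prec\bmu_a+\rho$ for some $a\in\cB$;
\item[(iii)] $4^k\exp\big(\sum_j\ip{\bv_j}{\bmu_\star}^2\big)\le K$.
\end{enumerate}
\end{definition}

With the standard basis, (i) concerns the points $\bx\succ\bmu_\star-\rho$, and (iii) holds with $K=(4e)^d$. A radius for $\cB$ is also a radius for its subsets. In the examples below we show that a nonempty $\cB_\Delta$ has radius $\rho=\Delta/2$, using the level $h=f(\bmu_\star)-\Delta/2$.

\begin{example}[Linear and Chebyshev]
\label{ex:linear}
Given weights $\alpha_i\ge0$ with sum $1$, these functions are $f(\bx)=\sum_i\alpha_ix_i$ and $f(\bx)=\max_i\alpha_ix_i$. For both, $\bx\prec\bmu_a+\rho$ with $a\in\cB_\Delta$ gives $f(\bx)\le f(\bmu_a)+\rho\le h$, which is (ii).

Let $\bw=\bm\alpha$ in the linear case, and let $\bw=\alpha_i\bm e_i$ with $i$ maximizing $\alpha_i\mu_{\star,i}$ in the Chebyshev case. Then $\ip{\bw}{\bmu_\star}=f(\bmu_\star)\ge\Delta$, so $0<\|\bw\|\le1$, and
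\[
f(\bx)\ge\ip{\bw}{\bx}=f(\bmu_\star)-\ip{\bw}{\bmu_\star-\bx}.
\]
Thus (i) holds with the single vector $\bv_1=\bw/\|\bw\|$. We can take $K=4e^d$ in the linear case and $K=4e$ in the Chebyshev case.
\end{example}

\begin{example}[Epsilon-constraint]
\label{ex:constraint}
Here $f(\bx)=x_\ell$ if $x_i\ge\epsilon_i$ for all $i\ne\ell$, and $f(\bx)=0$ otherwise. The proof in~\cite[Sections~5.1.1 and~5.2]{DG} takes both of its radii equal to $\Delta_a/2$, and so uses that, for each suboptimal $a$,
\begin{equation}
\label{eq:margin}
f(\bx)>f(\bx')\quad\text{whenever}\quad\bx\succ\bmu_\star-\Delta_a/2\ \text{ and }\ \bx'\prec\bmu_a+\Delta_a/2 .
\end{equation}
This margin condition can fail near a constraint, so we assume it explicitly. Let $a\in\cB_\Delta$. Taking $\bx'=\bm0$ shows that every $\bx\succ\bmu_\star-\Delta_a/2$ has $f(\bx)>0$, hence $f(\bx)=x_\ell$. This gives (i) with the standard basis. Taking the infimum over $\bx$ in~\eqref{eq:margin} gives $f(\bx')\le f(\bmu_\star)-\Delta_a/2\le h$, hence (ii). We can take $K=(4e)^d$.
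\end{example}

\section{Thompson Sampling}
\label{sec:ts}

With the MVN prior of~\cite{DG}, the posterior of action $a$ after $n\ge0$ plays is
\[
\pi_{a,n}=\cN_d\bigg(\frac1{n+1}\sum_{s=1}^n(\bmu_a+\bxi_{a,s}),\ \frac{\bm I_d}{n+1}\bigg).
\]
Let $N_a(t)$ be the number of plays of $a$ before episode $t$. On episode $t$, TS draws $\bth_a(t)\sim\pi_{a,N_a(t)}$ independently for all $a$, and plays an action with the largest \emph{score} $f(\bth_a(t))$. Ties are broken arbitrarily.

We first state a bound for any preference function, and then specialize it to the three families.

\begin{proposition}
\label{prop:main}
If $\cB$ has preference radius $\rho$ at cost $K$, then for every $\delta\in(0,1]$, TS from MVN priors satisfies
\[
M(\cB)\le\frac{6K}{\rho^2}+|\cB|\bigg(T\delta+\frac{16+4\ln(d/\delta)}{\rho^2}\bigg).
\]
\end{proposition}

\begin{theorem}
\label{thm:main}
Let $f$ be linear, Chebyshev, or an $\epsilon$-constraint function satisfying~\eqref{eq:margin}, and let $K$ be $4e^d$, $4e$, or $(4e)^d$, respectively. Under~\eqref{eq:noise}, for all $T\ge1$, TS from MVN priors satisfies
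\begin{align}
\kR(T)&\le\sum_{a:\Delta_a>0}\frac{16\ln_+(dT\Delta_a^2)+24K+65}{\Delta_a},\label{eq:gap}\\
\kR(T)&\le251\sqrt{T\big(K+N\ln(dN)\big)}.\label{eq:free}
\end{align}
Moreover, the bounds of~\cite[Theorem~1]{DG} hold. Namely, if $C(d)$ is such that $\exp\big(-\sqrt i/(18\pi d\ln i)^{d/2}\big)\le d/i^2$ for all $i\ge C(d)$, then
\begin{equation}
\label{eq:DG}
\kR(T)\le\sum_{a:\Delta_a>0}\bigg[(8C(d)+24d+18+72\sigma^2)(1+\sigma)^2\,\frac{\ln_+(dT\Delta_a^2)}{\Delta_a}+\frac4{\Delta_a}\bigg],
\end{equation}
and $\kR(T)=O(\sqrt{dNT\ln N})$ with an implied constant depending only on $d$. This constant is absolute for Chebyshev preferences, and for linear preferences when $d\le\ln N$.
\end{theorem}

\begin{remark}
\label{rem:statement}
The statement in~\cite{DG} has $\ln$ in place of $\ln_+$ and omits~\eqref{eq:margin}. It is false without either correction. It gives the order as $O(\sqrt{dNT}\ln d+\sqrt{dNT\ln N})$, and as $O(\sqrt{dNT\ln N})$ for $d\le\ln N$. These expressions suppress the factor $C(d)$, and some dependence of the constant on $d$ is unavoidable in general. Section~\ref{sec:counter} proves these claims.
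\end{remark}

\section{Theoretical Analysis}
\label{sec:analysis}

We prove Prop.~\ref{prop:main} from one lemma, and then substitute the radii of Section~\ref{sec:radius} to get Theorem~\ref{thm:main}.

\subsection{Proof of Prop.~\ref{prop:main}}

The lemma says that the expected odds of a bad draw decay geometrically, starting from $n=0$. Its proof is in Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:odds}
Fix an action $a$, an integer $n\ge0$, a number $\rho>0$, and orthonormal vectors $\bv_1,\dots,\bv_k$. Let $p$ be the mass that $\pi_{a,n}$ gives to $\{\bx:\ip{\bv_j}{\bx-\bmu_a}<\rho\text{ for all }j\}$. Then
\[
\E\bigg[\frac{1-p}{p}\bigg]\le\sqrt2\cdot4^k\exp\Big(\sum_j\ip{\bv_j}{\bmu_a}^2\Big)\,e^{-(n+1)\rho^2/4}.
\]
\end{lemma}

Write $\P_t$ for probability given the history before episode $t$. Action $a$ is played at most once for each value of $N_a(t)$. Hence, if $g_n\ge0$ is a function of its first $n$ observations,
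\begin{equation}
\label{eq:count}
\E\sum_{t=1}^Tg_{N_a(t)}\,\P_t[a(t)=a]
=\E\sum_{t=1}^Tg_{N_a(t)}\,\mathbf 1[a(t)=a]
\le\sum_{n\ge0}\E g_n .
\end{equation}
We split the plays according to whether the winning score exceeds $h$:
\[
M(\cB)\le\underbrace{\sum_{t=1}^T\P\Big[\max_{b\in\cA}f(\bth_b(t))\le h\Big]}_{\text{(A)}}
+\sum_{a\in\cB}\ \underbrace{\sum_{t=1}^T\P\big[a(t)=a,\ f(\bth_a(t))>h\big]}_{\text{(B)}} .
\]
Adding the two bounds below proves the proposition.

\subsubsection{Bounding (A)}

Let $p_n=\pi_{\star,n}(f>h)$, which is positive by (i). Let $D_t$ be the event that all actions other than $\star$ score at most $h$ on episode $t$. If $D_t$ occurs and $\star$ scores above $h$, then $\star$ is played. The draws are independent given the history, so with $n=N_\star(t)$,
\[
\P_t\Big[\max_bf(\bth_b(t))\le h\Big]=(1-p_n)\,\P_t[D_t]\le\frac{1-p_n}{p_n}\,\P_t[a(t)=\star].
\]
Apply~\eqref{eq:count}, and then Lemma~\ref{lem:odds} with the vectors $-\bv_j$. By (i) and (iii),
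\[
\text{(A)}\le\sum_{n\ge0}\E\bigg[\frac{1-p_n}{p_n}\bigg]\le\sqrt2K\sum_{n\ge0}e^{-(n+1)\rho^2/4}\le\frac{4\sqrt2K}{\rho^2}\le\frac{6K}{\rho^2}.
\]

\subsubsection{Bounding (B)}

Let $q_n=\pi_{a,n}(f>h)$. By (ii), a score above $h$ requires $x_i-\mu_{a,i}\ge\rho$ for some $i$. A probability is at most its odds, so Lemma~\ref{lem:odds} applied to each single vector $\bm e_i$ gives
\[
\E q_n\le4\sqrt2\,e\,d\,e^{-(n+1)\rho^2/4}\le e^3d\,e^{-(n+1)\rho^2/4}.
\]
With $n=N_a(t)$, we have
\[
\P_t\big[a(t)=a,\ f(\bth_a(t))>h\big]\le\min\{q_n,\P_t[a(t)=a]\}\le\delta+\mathbf 1[q_n>\delta]\,\P_t[a(t)=a].
\]
By~\eqref{eq:count} and Markov's inequality,
\[
\text{(B)}\le T\delta+\sum_{n\ge0}\P[q_n>\delta]
\le T\delta+\int_0^\infty\min\Big\{1,\frac{e^3d}{\delta}e^{-u\rho^2/4}\Big\}\,\mathrm du
=T\delta+\frac{16+4\ln(d/\delta)}{\rho^2}.
\]

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $T\Delta^2\ge1$ and $\cB\subseteq\cB_\Delta$. By Examples~\ref{ex:linear} and~\ref{ex:constraint}, we may use $\rho=\Delta/2$ and $\delta=1/(T\Delta^2)$ in Prop.~\ref{prop:main}:
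\begin{equation}
\label{eq:master}
M(\cB)\le\frac{24K+|\cB|\big(65+16\ln(dT\Delta^2)\big)}{\Delta^2}.
\end{equation}
A suboptimal action $a$ contributes $\Delta_aM(\{a\})$ to the regret. If $T\Delta_a^2\le4$, this is at most $T\Delta_a\le4/\Delta_a$. Otherwise $\ln(dT\Delta_a^2)>1$, and~\eqref{eq:master} gives
\[
\Delta_aM(\{a\})\le\frac{24K+65+16\ln(dT\Delta_a^2)}{\Delta_a}\le(24K+81)\frac{\ln(dT\Delta_a^2)}{\Delta_a}.
\]
This proves~\eqref{eq:gap}. The inequality defining $C(d)$ fails at $i=50^d$: there $18\pi d\ln i>50$, so its left side exceeds $1/e>d/i^2$. Hence $8C(d)>8\cdot50^d\ge24\cdot11^d+81\ge24K+81$, which proves~\eqref{eq:DG}.

For~\eqref{eq:free}, let $\Lambda=K+N\ln(dN)$ and $s=\sqrt{\Lambda/T}$. Using $M(\cB_\Delta)\le T$ for $\Delta<s$ and~\eqref{eq:master} for $\Delta\ge s$,
\[
\kR(T)=\int_0^\infty M(\cB_\Delta)\,\mathrm d\Delta\le Ts+\frac{24K+97N+16N\ln(d\Lambda)}{s}\le251\sqrt{\Lambda T}.
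\]
The last step uses $K\le\Lambda$, $N\le2\Lambda$, and $N\ln(d\Lambda)=N\ln(dN)+N\ln(\Lambda/N)\le2\Lambda$.

The stated orders follow because $\ln(dN)\le d\ln N$ and $K$ depends only on $d$, with $K=4e$ for Chebyshev preferences and $K\le4N$ for linear preferences when $d\le\ln N$. \qed

\section{Counterexamples}
\label{sec:counter}

This section justifies Remark~\ref{rem:statement} and is not needed for the proof. All instances are noiseless, so that $\pi_{a,n}$ has mean $n\bmu_a/(n+1)$.

\paragraph{The logarithm must be truncated}
Take $d=T=1$ and two actions with gap $1/2$. With $\ln$ in place of $\ln_+$, the right side of~\eqref{eq:DG} is negative.

\paragraph{The margin condition cannot be dropped}
Take $d=\ell=2$, $\epsilon_1=1/2$, and two actions with $\bmu_\star=(1/2+\gamma,1)$ and $\bmu_a=(1,1/2)$, where $0\le\gamma\le1/(2T)$. Then $\Delta_a=1/2$. On each episode $t\le T$, the coordinate $\theta_{\star,1}(t)$ has conditional mean at most $1/2$, so $\star$ scores $0$ with conditional probability at least $1/2$. Independently, $\P_t[\theta_{a,1}(t)\ge1/2]\ge1/4$ and $\P_t[\theta_{a,2}(t)>0]\ge1/2$. So $a$ is played with probability at least $1/16$, and $\kR(T)\ge T/32$. For large $T$ this contradicts~\eqref{eq:DG} and any bound of order $\sqrt T$.

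\paragraph{The implied constant must depend on $d$}
Take linear preferences with $\alpha_i=1/d$, and two actions with $\bmu_\star=(1,\dots,1)$ and $\bmu_a=\bmu_\star/2$. Action $a$ is played first with probability $1/2$. From then until $\star$ is played, $f(\bth_a(t))-f(\bth_\star(t))$ is Gaussian with mean at least $1/4$ and variance at most $2/d$. Each such episode selects $\star$ with probability at most $e^{-d/64}$. For $T=\lfloor e^{d/64}/2\rfloor$ we get $\kR(T)\ge T/8$, which is not $O(\sqrt{dT}\ln d)$ as $d\to\infty$.

For $\epsilon$-constraint preferences, the dependence persists even when $d\le\ln N$. Take $N=\lceil e^d\rceil$, $\ell=d$, $\epsilon_i=0.9$, $\bmu_\star=(1,\dots,1)$, and $\bmu_a=(1,\dots,1,0.8)$ for $a\ne\star$, so that~\eqref{eq:margin} holds. Break ties against $\star$. A first play of $\star$ requires either that its draw meets all the constraints or that all other scores are negative. This has probability at most $5^{1-d}+2^{1-N}$ per episode. For $T=4^d$ and large $d$ we get $\kR(T)\ge T/10$, whereas $\sqrt{dNT\ln N}=o(T)$.

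\section{Conclusion}

We have derived the regret bound of Durand and Gagn\'e, with its necessary corrections, from a single estimate of posterior odds that serves for optimal and suboptimal actions alike. The proof also shows where each hypothesis matters. The noise level is used only to bound one exponential moment. The preference function enters only through a radius and a cost, and this cost appears in a term of~\eqref{eq:gap} that does not grow with the horizon. The best exponential rate of that term in $d$ remains to be determined for linear and $\epsilon$-constraint preferences.

\begin{thebibliography}{10}

\bibitem{AL} M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. \emph{Electronic Journal of Statistics}, 11:5165--5197, 2017.

\bibitem{AG} S.~Agrawal and N.~Goyal. Near-optimal regret bounds for Thompson sampling. \emph{Journal of the ACM}, 64(5):30, 2017. Earlier version: Further optimal regret bounds for Thompson sampling, AISTATS, 2013.

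\bibitem{DG} A.~Durand and C.~Gagn\'e. Estimating quality in multi-objective bandits optimization. arXiv:1701.01095, 2017.

\bibitem{Hu} B.~Hu, Z.~Huang, T.~H. Zhang, M.~L\'ecuyer, and N.~Hegde. Efficient and adaptive posterior sampling algorithms for bandits. arXiv:2405.01010, 2024.

\bibitem{MOTS} T.~Jin, P.~Xu, J.~Shi, X.~Xiao, and Q.~Gu. MOTS: Minimax optimal Thompson sampling. ICML, 2021. arXiv:2003.01803.

\bibitem{Giro} B.~Kveton, C.~Szepesv\'ari, S.~Vaswani, Z.~Wen, M.~Ghavamzadeh, and T.~Lattimore. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. ICML, 2019. arXiv:1811.05154.

\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{Mazumdar} E.~Mazumdar, A.~Pacchiano, Y.~Ma, P.~L. Bartlett, and M.~I. Jordan. On Thompson sampling with Langevin algorithms. arXiv:2002.10002, 2020.

\bibitem{Perrault} P.~Perrault, E.~Boursier, V.~Perchet, and M.~Valko. Statistical efficiency of Thompson sampling for combinatorial semi-bandits. NeurIPS, 2020. arXiv:2006.06613.

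\bibitem{Thompson} W.~R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25:285--294, 1933.

\end{thebibliography}

\appendix

\section{Technical Tools}
\label{app:tools}

\begin{fact}[Gaussian odds]
\label{fact:odds}
If $X\sim\cN(y,1)$ and $r\ge0$, then $\P[X\ge r]\le3e^{y^2-r^2/4}\,\P[X<r]$.
\end{fact}

\begin{proof}
For $u\ge0$,
\[
(r+3u-y)^2-(u+y)^2+2y^2-r^2/2=2(y-2u-r/2)^2+2ru\ge0 .
\]
Hence, with $\varphi$ the standard normal density,
\[
\P[X\ge r]=3\int_0^\infty\varphi(r+3u-y)\,\mathrm du\le3e^{y^2-r^2/4}\int_0^\infty\varphi(u+y)\,\mathrm du .
\]
The last integral equals $\P[X<0]\le\P[X<r]$.
\end{proof}

\begin{fact}[Standard sub-Gaussian moment bound]
\label{fact:moment}
If every coordinate of a random vector $\bZ\in\mathbb{R}^d$ satisfies~\eqref{eq:noise}, then $\E e^{\|\bZ\|^2}\le\sqrt2$.
\end{fact}

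\begin{proof}
By convexity, $e^{\|\bZ\|^2}\le\frac1d\sum_ie^{dZ_i^2}$. With $G\sim\cN(0,1)$ independent of $\bZ$,
\[
\E e^{dZ_i^2}=\E e^{\sqrt{2d}\,GZ_i}\le\E e^{d\sigma^2G^2}\le\E e^{G^2/4}=\sqrt2 .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:odds}}
\label{app:lemma}

\begin{proof}
Let $\bZ=n^{-1/2}\sum_{s\le n}\bxi_{a,s}$, with $\bZ=\bm0$ if $n=0$. By independence over $s$, its coordinates satisfy~\eqref{eq:noise}. Under $\bx\sim\pi_{a,n}$, the variables $\sqrt{n+1}\,\ip{\bv_j}{\bx-\bmu_a}$ are independent Gaussians with variance $1$ and means
\[
y_j=\frac{\sqrt n\,\ip{\bv_j}{\bZ}-\ip{\bv_j}{\bmu_a}}{\sqrt{n+1}} .
\]
Apply Fact~\ref{fact:odds} to each of them with $r=\rho\sqrt{n+1}$, and put $\eta=e^{-r^2/4}\le1$. Then
\[
\frac1p-1\le\prod_{j=1}^k\big(1+3\eta e^{y_j^2}\big)-1\le\eta\prod_{j=1}^k\big(1+3e^{y_j^2}\big)\le\eta\,4^k\exp\Big(\sum_jy_j^2\Big),
\]
where the second inequality follows by expanding the product. By Cauchy--Schwarz, $y_j^2\le\ip{\bv_j}{\bZ}^2+\ip{\bv_j}{\bmu_a}^2$, so $\sum_jy_j^2\le\|\bZ\|^2+\sum_j\ip{\bv_j}{\bmu_a}^2$. Taking expectations and using Fact~\ref{fact:moment} completes the proof.
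\end{proof}

\end{document}
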